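# Bet First, Weigh Later: Seven-Layer Transformers Compete with Every Context Tree on Every Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-tree weighting (CTW) predicts every individual sequence almost as well as the best variable-order Markov model chosen in hindsight. Its recursion passes through all $D$ levels of the context tree, and its known transformer implementation uses $D+2$ layers. We show that constant depth suffices for the same guarantee, to first order. For a fixed alphabet of size $S$, we construct a causal softmax transformer with seven attention layers and $\mathrm{poly}(D,\log n)$ parameters. On every sequence of length $n$, and against every context tree with $|T|$ leaves, its log-loss regret is at most

$$\frac{S-1}{2}\,|T|\ln\Big(1+\frac n{|T|}\Big)+O\Big(\frac{|T|\log n}{\log\log n}\Big).$$

The leading term is that of CTW, and its constant is optimal. No probabilistic assumption is made, and the bound persists when an adversary supplies the contexts. In that setting we also prove that every predictor using only the counts along the current context suffers regret $\Omega(n^{1/3})$ against a tree with $O(\log n)$ leaves.

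## 1 Introduction

> *"The usual touchstone of whether what someone asserts is mere persuasion or … firm belief, is betting."*
> Immanuel Kant, *Critique of Pure Reason* (1781)

A causal transformer is a sequential compressor [1], and to learn in context is to compress a sequence whose statistics were not known in advance. Markov chains are a standard test of this ability [2, 3]. When the order of the chain is known, counting suffices, and the counts can be collected by three single-head layers [4] or even two [5].

The task is harder when the relevant memory depends on the context. The model is then a *context tree*, whose shape must also be learned. The classical solution is CTW [6]. On **every** sequence, it pays only $O(1)$ per leaf for not knowing the best tree. Zhou, Tian and Diggavi [7] implement CTW with $D+2$ layers, where $D$ is the maximum order. They observe that much shallower trained models perform almost as well, and conjecture that raw counts or partly aggregated statistics allow near-optimal prediction. They give no regret bound for shallow models.

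Worst-case guarantees in online learning usually come from feedback. CTW weighs a node against the past loss of its children's predictors, which are themselves weighted mixtures, so it nests $D$ feedback loops. A transformer has no recurrent state, and a small one cannot gather the whole tree at one position. This raises the following question.

> **Can a small transformer of constant depth attain the regret of CTW on every individual sequence?**

We show that it can, including the leading constant.

> **Main Contributions.**
> 1. Five layers achieve regret $O(|T|D^2\log n)$ on every sequence, simultaneously for all trees $T$ (Sec. 3).
> 2. Seven layers match the regret bound of CTW to first order (Sec. 4). To our knowledge, this is the first such guarantee at constant depth and size $\mathrm{poly}(D,\log n)$.
> 3. Both results extend to adversarial contexts. There, any rule that merely blends the counts along the current context has regret $\Omega(n^{1/3})$ (Sec. 5).

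**Comparison with earlier constructions.** Table 1 lists the price of not knowing the tree. As in [4, 5, 8], depth means the number of attention layers. Our position-wise ReLU networks are small, and are included in the parameter count, but they have more than a constant number of hidden layers.

| Construction | Layers | Embedding dimension | Worst-case price of not knowing $T$ |
|---|---|---|---|
| CTW [7] | $D+2$ | $\mathrm{poly}(D)$ | $O(\lvert T\rvert)$ |
| Count blending [7] | 2 | $\mathrm{poly}(D)$ | no bound given |
| **Theorem 2** | 5 | $\mathrm{poly}(D,\log n)$ | $O(\lvert T\rvert D^2\log n)$ |
| **Theorem 3** | 7 | $\mathrm{poly}(D,\log n)$ | $O(\lvert T\rvert\log n/\log\log n)$ |
| **Theorem 3** | 7 | $n^{\varepsilon}\mathrm{poly}(D,\log n)$ | $O(\lvert T\rvert/\varepsilon)$ |

*Table 1: The alphabet is fixed and $0<\varepsilon\le1$. Even a predictor that knows $T$ pays about $\frac{S-1}{2}|T|\ln n$ to learn its parameters.*

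**Notation.** The alphabet is $\Sigma=\{0,\dots,S-1\}$. Throughout, $S\ge2$, $D\ge1$ and $n\ge2$. A predictor $P$ issues a distribution $P_t$ before seeing $x_t$, and its loss is $L(P)=\sum_{t\le n}\ln(1/P_t(x_t))$. For tree nodes, $|s|$ is the depth of $s$, and $r\succeq s$ means that $r$ is $s$ or a descendant of $s$. An antichain is a set of pairwise incomparable nodes.

### 1.1 Related Work

Growing a context tree by comparing empirical entropies goes back to Rissanen [9], and was shown to be optimal for stochastic tree sources in [10]. CTW [6] gives guarantees for individual sequences, and Helmbold and Schapire [11] extend its recursion to prunings of decision trees. On the transformer side, the closest work is [7]. D'Angelo et al. [12] relate induction heads to interpolated $n$-gram estimators, and Feder and Urbanke [13] compare trained transformers with Bayesian predictors for sources of unknown structure. Anand et al. [14] implement online learning algorithms by carrying a latent state between rounds, which our model does not do.

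We use several known techniques. Our first layer encodes a window by geometric attention weights, following Rajaraman et al. [4]. It recovers two overlapping windows from one head with a ReLU network, following Ekbote et al. [5]. Counting against a start token is from [15]. We also use fresh statistics after a split as in [16], sleeping experts [17], testing by betting [18], Baker's shifting technique [19], and Prony's method over the integers [20].

## 2 Background

### 2.1 Context Trees and Regret

Set $x_t=0$ for $t\le0$. The context of round $t$ is $c_t=(x_{t-1},\dots,x_{t-D})$. *Nodes* are strings of length at most $D$, and round $t$ *visits* the prefixes of $c_t$, which form its *path*. Let $I_s(t)$ be the set of rounds up to $t$ that visit $s$, and write $I_s=I_s(n)$.

> **Definition 1 (Context tree and regret).** A context tree $T$ is a subtree containing the root in which every node has $0$ or $S$ children. Its number of leaves is $|T|$. For a set $I$ of rounds, let
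> $$H(I)=\min_\theta\sum_{t\in I}\ln\frac1{\theta(x_t)},$$
> where $\theta$ ranges over distributions on $\Sigma$. Put $H(T)=\sum_{\text{leaves }s}H(I_s)$. The regret of $P$ against $T$ is $L(P)-H(T)$.

A tree has fewer than $|T|$ internal nodes and fewer than $2|T|$ nodes in all.

The Krichevsky–Trofimov (KT) estimator predicts $(N_a+\frac12)/(\sum_bN_b+\frac S2)$ from past counts $(N_a)$. Its loss when run on a nonempty set $I$ of rounds satisfies [21, 22]

$$H(I)\le \mathrm{KT}(I)\le H(I)+\tfrac{S-1}{2}\ln|I|+\ln S\le H(I)+\lambda,\qquad \lambda:=\tfrac{S-1}2\ln n+\ln S.\tag{1}$$

A predictor that knows $T$ can achieve $\mathrm{KT}(T):=\sum_{\text{leaves }s}\mathrm{KT}(I_s)$. By (1) and concavity,

$$\mathrm{KT}(T)\le H(T)+\tfrac{S-1}2|T|\ln(1+n/|T|)+|T|\ln S.\tag{2}$$

CTW achieves $\mathrm{KT}(T)+O(|T|)$ for all $T$ at once.

### 2.2 Transformer Model

> **Definition 2 (Transformer).** Position $0$ holds a start token and position $i\ge1$ holds an embedding of $x_i$. A layer maps the vectors $(z_i)$ to
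> $$\mathrm{MLP}\Big(z_i+\sum_h\sum_{j\le i}\mathrm{att}^h_{ij}W_V^hz_j\Big),\qquad \mathrm{att}^h_{ij}=\mathrm{softmax}_{j\le i}\big(\langle W_Q^hz_i,W_K^hz_j\rangle-\alpha(i-j)\big).$$
> Here MLP is a ReLU network and $\alpha\ge0$ is the layer's relative positional slope. The forecast $P_{i+1}$ is the softmax of a linear function of the final vector at position $i$.

It is convenient to describe our constructions one level above the weights.

> **Definition 3 (Staged predictor).** Each round $t$ keeps a bit string, initially $c_t$. In a *stage*, it computes queries $q_t^1,q_t^2,\dots$ from its string. It also computes keys $k_t^h$ and integer vectors $v_t^h$ from its string and its outcome $x_t$. It then appends to its string, for each $h$,
> $$\sum_{i<t}v_i^h\,\mathbf 1[k_i^h=q_t^h].$$
> After the last stage, it computes the logits of $P_t$ from its string. All local computations are Boolean circuits shared by the rounds. Their total size is the *size* of the predictor.

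**Lemma 1.** *A staged predictor with $g$ stages and size $Z$ is computed exactly by a transformer with $g+1$ layers and $\mathrm{poly}(Z,S,D,\log n)$ parameters.*

The proof is in App. C.1.

## 3 Warm Up: Five Layers with a Polynomial Overhead in $D$

We first recall the best known construction.

> **Theorem 1 (Zhou, Tian and Diggavi [7]).** Given sufficiently expressive feed-forward blocks, a transformer with $D+2$ layers implements CTW.

Two of these layers collect counts, and each remaining layer performs one level of the recursion. A natural shortcut is to split a node whenever its counts show that splitting helps. On an arbitrary sequence, however, such evidence can appear and later vanish, leaving the predictor with many useless parameters. We make each split pay for itself.

> **Theorem 2 (Five layers).** There is a five-layer transformer $P$ with $\mathrm{poly}(S,D,\log n)$ parameters such that, for every $x\in\Sigma^n$ and every context tree $T$,
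> $$L(P)\le H(T)+O(S^2D^2|T|\log n).$$

*Proof sketch.*

**Layers One to Three.** These recover the context, collect counts, and test whether splitting a visited node lowers its empirical code length by a threshold $\Theta$. A successful test opens that node and all its ancestors permanently. No test depends on the result of another, so all levels are handled in parallel.

**Layer Four.** A predictor $A$ runs a fresh KT estimator at the shallowest unopened node on the path. Opening late costs $O(\Theta)$ per node of $T$. Each estimator started costs a further $\lambda$, and there may be far more than $|T|$ of them.

**Layer Five.** At every depth, we place small bets that a finer estimator will beat $A$. A successful test outside $T$ certifies that some partition of the rounds, by time and context, beats $T$ by $\Theta$. Later data cannot undo this. Together, $A$ and the bets collect a $1/(D+1)$ share of that advantage, which pays for the extra estimators. Apps. A and C give the full proof. ∎

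## 4 Main Result: Seven Layers Match CTW to First Order

Theorem 2 has the right dependence on $|T|$, but loses a factor $D^2$. Two more layers remove this factor and recover the sharp constant.

> **Theorem 3 (Seven layers).** Let $\Lambda=\ln\big(4n(2n+S)\big)$. For every integer $m\ge1$, there is a seven-layer transformer $P$ with $S^{O(m)}\mathrm{poly}(D,\log n)$ parameters such that, for every $x\in\Sigma^n$ and every context tree $T$,
> $$L(P)\le \mathrm{KT}(T)+|T|\Big(5+\frac{2\Lambda}{m}\Big).$$

**Remark 1 (Optimality).** Fix $S$ and take $m=\lceil\ln\ln n\rceil$ for $n\ge3$. The size is then $\mathrm{poly}(D,\log n)$, and (2) gives the bound in the abstract. This is $1+o(1)$ times the CTW bound, uniformly over trees with $|T|\le n^{1-\delta}$, for any fixed $\delta>0$. For each fixed tree, no predictor of any kind improves the leading term $\frac{S-1}2|T|\ln n$ [23]. Taking expectations gives the same redundancy bound for every tree source, with no mixing or positivity assumption.

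**Remark 2 (Precision and prefixes).** Attention outputs are needed only to $O(D+\log n)$ bits. The proof uses $n$ only as an upper bound on the length, so the same transformer satisfies the bound on every prefix.

*Proof sketch.* We measure each node's estimator by the wealth it would earn betting against $A$.

**Layer Five.** Cut the tree into slabs of $m$ levels. A slab is small enough for one position to run CTW inside it. When a slab's wealth exceeds about $3n$, it *wakes*, and a small side bet on it is cashed.

**Layer Six.** Each position learns which slabs on its path are awake. A node copies $A$ until its slab wakes, and uses its own estimator afterwards. Waiting costs $O(\log n)$ per slab, which averages to $O(\log n/m)$ per node over the $m$ ways of cutting.

**Layer Seven.** We run CTW on these modified estimators, forcing a split at any node with more than $M$ awake slabs below it. Beneath the forced splits, all but a few nodes agree with $A$. A position can recover those few from a linear sketch and evaluate the recursion locally. Each level has at most one forced split per $M$ awake slabs, so the cashed bets pay for them. Apps. B and C give the full proof. ∎

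**Role of the warm-up.** The side bets are measured against $A$, whose own regret may be large. The proof of Theorem 2 lets us offset that regret at a cost of $O(\Theta|T|)$. We give this entire part of the predictor weight $1/(3\Theta)$. Its cost then falls to $O(|T|)$, and its reduced winnings still suffice with $M=\mathrm{poly}(S,D,\log n)$.

## 5 Adversarial Contexts and the Limits of Counting

Our analysis never uses the fact that $c_t$ consists of past outcomes. Theorems 2 and 3 therefore hold when token $i$ supplies an arbitrary context $c_{i+1}$ along with $x_i$. This is online prediction against the best pruning of a fixed decision tree, with the best distribution at each leaf.

In this setting we can show that raw counts are insufficient. Call a predictor *count-based* if $P_t$ is a function of $c_t$ and the past outcome counts at the nodes on its path. The function is arbitrary, so this covers every rule for selecting or interpolating among the suffix estimators on the basis of these counts.

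> **Theorem 4 (Counts do not suffice).** There is a constant $c>0$ such that the following holds for $S=2$, all large $n$, and $D\ge\log_2n$. Every count-based predictor has regret at least $cn^{1/3}$ on some sequence of at most $n$ context–outcome pairs, against a tree with $O(\log n)$ leaves.

To do well on independent data, a count-based predictor must let some rarely visited node follow the outcome frequencies elsewhere in the tree. An adversary moves those frequencies up and down using rounds that a small tree predicts perfectly, and feeds the rare node the opposite outcomes. App. D gives the proof. Theorem 3 has regret $O(\log^2n)$ against the same trees.

## 6 Conclusion

Seven attention layers and $\mathrm{poly}(D,\log n)$ parameters attain the individual-sequence regret of CTW to first order. The construction makes all structural decisions in parallel and pays for mistaken ones with bets. We do not claim that seven layers are necessary or that training finds this solution. It remains open whether the excess over $\mathrm{KT}(T)$ can be reduced to $O(|T|)$ at this size, and whether Theorem 4 holds when contexts must be past outcomes.

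---

# Appendix

We use three elementary facts.

- **Superadditivity.** For disjoint sets of rounds, $H(I\cup I')\ge H(I)+H(I')$.
- **Bounded increments.** Adding one round to $I$ raises $H(I)$ by an amount in $[0,1+\ln n]$. For the upper bound, replace the optimal $\theta$ by $(|I|\theta+e_x)/(|I|+1)$, where $e_x$ is the point mass at the new outcome.
- **Convexity.** The loss of a fixed convex combination of predictors is at most the same combination of their losses.

## A The Five-Layer Predictor

### A.1 Construction

Put $\Theta=SD(D+1)(3\lambda+\ln n)$. For $|s|<D$, define the gain

$$G_s(t)=H(I_s(t))-\sum_{r\text{ child of }s}H(I_r(t)).$$

At the end of round $t$, every visited node with $|s|<D$ takes a *split test*. The test must succeed if $G_s(t)\ge\Theta+1$ and must fail if $G_s(t)<\Theta$. Either result is allowed in between.

A node *opens* in the first round in which a test succeeds at it or at a descendant. Let $\tau_s$ be that round, with $\tau_s=n$ if $s$ never opens. Let $\sigma_s=\tau_{\mathrm{parent}(s)}$, with $\sigma_{\mathrm{root}}=0$. The *box* of $s$ is

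$$J_s=\{t\in I_s:\sigma_s<t\le\tau_s\}.$$

Along any path, $\tau_s$ is nondecreasing and ends at $n$. Hence the boxes partition the rounds. A round belongs to the box of the shallowest node on its path that has not opened in an earlier round.

The predictor $A$ runs a separate KT estimator on each box. In particular,

$$A_t(a)\ge 1/(2n+S).\tag{3}$$

For $0\le d\le D$, a *$d$-cell* is a nonempty set $J_s\cap I_r$ with $|r|=d$. Let $A^d$ run a separate KT estimator on each $d$-cell. Let $B^d$ run, separately on each $d$-cell, the Bayes mixture of $A$ and $A^d$ with prior $(1-\frac1n,\frac1n)$. Finally, set $B=\frac1{D+1}\sum_dB^d$.

### A.2 Analysis

Let $\widehat T$ be the tree whose internal nodes are those that open, and let $N$ be its number of nodes.

**Lemma 2.** *For every context tree $T$,*

$$L(A)\le H(T)+2\Theta|T|+\lambda N,\qquad L(B)\le H(T)+2\Theta|T|-\lambda N.$$

*Proof.* **Step 1: the cost of opening late.** No test at $s$ succeeds before $\tau_s$. By bounded increments, $G_s(\tau_s)\le\Theta':=\Theta+\ln n+2$. Define

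$$E_s=H(I_s(\sigma_s))+\sum_{r\succeq s}H(J_r).$$

These sets partition $I_s$, so $E_s\le H(I_s)$. If $|s|<D$, then also

$$H(I_s(\sigma_s))+H(J_s)\le H(I_s(\tau_s))\le\Theta'+\sum_{r\text{ child of }s}H(I_r(\sigma_r)),$$

and therefore $E_s\le\Theta'+\sum_{r\text{ child of }s}E_r$. Apply the latter bound at internal nodes of $T$ and the former at its leaves. For every $s\in T$, this gives

$$E_s\le\sum_{\text{leaves }r\succeq s\text{ of }T}H(I_r)+\Theta'\cdot\#\{\text{internal nodes }u\succeq s\text{ of }T\}.\tag{4}$$

Only nodes of $\widehat T$ have nonempty boxes. By (1) and (4),

$$L(A)\le E_{\mathrm{root}}+\lambda N\le H(T)+\Theta'|T|+\lambda N.\tag{5}$$

**Step 2: the value of successful tests.** Call an opened node a *tip* if none of its children opens, and let $k$ be the number of tips. Then $N\le1+SDk$, and every tip $u$ has $G_u(\tau_u)\ge\Theta$.

Call a cell $J_s\cap I_r$ *special* if $r$ is a leaf of $\widehat T$. This forces $r\succeq s$. The special cells partition the rounds, and there are at most $(D+1)N$ of them. Let $E'$ be the sum of $H$ over these cells.

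For a leaf $r$ of $\widehat T$, the special cells with $s\ne r$ partition $I_r(\sigma_r)$, and $E_r=H(I_r(\sigma_r))+H(J_r)$. Thus

$$E'\le\sum_{\text{leaves }r\text{ of }\widehat T}E_r.$$

Consider a leaf $v$ of $T$ that belongs to $\widehat T$. The sets $I_r(\sigma_r)$ and $J_r$, over the leaves $r\succeq v$ of $\widehat T$, partition $I_v$. For each tip $u\succeq v$, merge the sets $I_r(\sigma_r)$ of its children into $I_u(\tau_u)$. This raises the sum of $H$ by $G_u(\tau_u)\ge\Theta$. Superadditivity then gives

$$\sum_{\text{leaves }r\succeq v\text{ of }\widehat T}E_r\le H(I_v)-\Theta\cdot\#\{\text{tips }u\succeq v\}.$$

Every remaining leaf of $\widehat T$ is internal in $T$, and we apply (4) to it. This charges $\Theta'$ only to unopened internal nodes of $T$. The tips not counted above are opened internal nodes of $T$. These two sets of nodes are disjoint, so

$$E'\le H(T)+\Theta'|T|-\Theta k.\tag{6}$$

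**Step 3: collecting the bets.** On a $d$-cell $X$, the loss of $B^d$ is at most $H(X)+\lambda+\ln n$. It also exceeds the loss of $A$ on $X$ by at most $-\ln(1-\frac1n)\le\frac2n$. Use the first bound on special cells and the second on all others. For each $d$ there are at most $n$ cells, and each round lies in a special cell for exactly one $d$. By convexity,

$$L(B)\le\frac{D\,L(A)+E'}{D+1}+(\lambda+\ln n)N+2.$$

Substituting (5) and (6),

$$L(B)\le H(T)+\Theta'|T|-\frac{\Theta k}{D+1}+(2\lambda+\ln n)N+2.$$

Since $\Theta k/(D+1)\ge(3\lambda+\ln n)(N-1)$, we obtain

$$L(B)\le H(T)+\Theta'|T|-\lambda N+3\lambda+\ln n+2.$$

Finally, $\lambda\ge1$ and $\Theta\ge12\lambda+4\ln n$, so $\Theta'+3\lambda+\ln n+2\le2\Theta$. Together with (5), this proves both claims. ∎

## B The Seven-Layer Predictor

### B.1 Predicting from Wealth

Let $K_{r,t}$ be the KT forecast based on $I_r(t-1)$. The *wealth* of node $r$ is

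$$W_r(t)=\prod_{i\in I_r(t)}\frac{K_{r,i}(x_i)}{A_i(x_i)}.$$

For every tree $T$,

$$\sum_{\text{leaves }r}\ln W_r(n)=L(A)-\mathrm{KT}(T).\tag{7}$$

We will also use wealths that skip some factors, where each decision to skip is made before the outcome is seen.

Let $V$ be a nonzero polynomial in such wealths with nonnegative coefficients, in which every monomial is a product over an antichain. Let $V^{a}$ be its value after updating the wealths with outcome $a$ in round $t$. Then

$$a\longmapsto A_t(a)\,V^a/V\tag{8}$$

is a probability distribution. Indeed, each monomial contains at most one visited node, so (8) is a convex combination of $A_t$ and the forecasts $K_{r,t}$. Its loss in round $t$ is that of $A$ minus the increase in $\ln V$.

### B.2 Slabs and Side Bets

Fix a shift $j\in\{1,\dots,m\}$. The *anchors* are the root and the nodes of depth congruent to $j$ modulo $m$. The *slab* of an anchor $u$ consists of the nodes whose deepest anchor ancestor, possibly themselves, is $u$. It has at most $m$ levels and at most $S^m$ nodes. Define

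$$Y_r=\tfrac12W_r+\tfrac12\prod_{\substack{v\text{ child of }r\\ v\text{ in the slab of }r}}Y_v,$$

where an empty product equals $1$. Initially, $Y_r=1$.

The root is *awake* from the start, and we put $\rho_{\mathrm{root}}=0$. Every other anchor $u$ takes a *wake test* at the end of each round that visits it. The test must succeed if $Y_u\ge4n$ and must fail if $Y_u<3n$. Let $\rho_u$ be the round of its first success, after which $u$ is awake. Put $\rho_u=n$ if there is no success. By (3), one round multiplies $Y_u$ by at most $2n+S$. In either case,

$$Y_u(\rho_u)\le e^\Lambda.\tag{9}$$

Let $q$ be the number of non-root anchors that ever pass a wake test. For an anchor depth $d\ge1$, let $R^d$ be the predictor (8) for

$$V(t)=\prod_{|u|=d}\Big(1-\frac1n+\frac{Y_u(\min\{t,\rho_u\})}{n}\Big).$$

For other depths put $R^d=A$, and let $R=\frac1D\sum_{d=1}^DR^d$.

At time $n$, an anchor that passed contributes a factor of at least $3$ to $V$. Any other visited anchor contributes at least $1-\frac1n$, and there are at most $n$ of these at each depth. Unvisited anchors contribute $1$. Hence

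$$L(R)\le L(A)+2-q/D.\tag{10}$$

### B.3 Weighting with Forced Splits

Put $M=\lceil6\Theta SD^2(\lambda+\Lambda+2)\rceil$. A node $s$ is *crowded* once more than $M$ non-root anchors $u\succeq s$ have passed a wake test. A crowded node stays crowded, and its ancestors are crowded. Nodes at depth $D$ are never crowded, and each other depth has at most $q/M$ crowded nodes.

For $r$ in the slab of $u$, let $\widehat W_r(t)=W_r(t)/W_r(\min\{t,\rho_u\})$ be its wealth since waking. Define $F_r=\widehat W_r$ at depth $D$, and otherwise

$$F_r=\tfrac12\widehat W_r\,\mathbf 1[r\text{ is not crowded}]+\tfrac12\prod_{v\text{ child of }r}F_v.\tag{11}$$

Let $C$ be the predictor (8) for $V=F_{\mathrm{root}}$, using the crowded set at the start of the round. Initially $F_{\mathrm{root}}=1$, and enlarging the crowded set can only decrease it. Therefore

$$L(C)\le L(A)-\ln F_{\mathrm{root}}(n).\tag{12}$$

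**Lemma 3.** *Let $a_j(T)$ be the number of non-root anchors in $T$, and put $\Delta=SDq/M$. Then*

$$L(C)\le \mathrm{KT}(T)+3|T|+\Lambda a_j(T)+(\lambda+\Lambda+2)\Delta.$$

*Proof.* Let $T'$ be the tree whose internal nodes are those of $T$ together with all nodes crowded at time $n$. It has at most $\Delta$ nodes outside $T$, so its number of nodes is $N'\le2|T|+\Delta$. By (1) and superadditivity, $\mathrm{KT}(T')\le\mathrm{KT}(T)+\lambda\Delta$.

No leaf of $T'$ is crowded. Expanding (11) along $T'$ gives

$$F_{\mathrm{root}}(n)\ge2^{-N'}\prod_{\text{leaves }r\text{ of }T'}\widehat W_r(n).$$

Let $u$ be a non-root anchor in $T'$, and suppose its slab contains $N_u$ nodes of $T'$. Expanding $Y_u$ along $T'$ and using (9) gives

$$\prod_{\text{leaves }r\text{ of }T'\text{ in the slab of }u}W_r(\rho_u)\le2^{N_u}e^\Lambda.$$

In the root's slab, $\widehat W_r=W_r$. Combining these facts with (7) and (12),

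$$L(C)\le\mathrm{KT}(T')+2N'\ln2+\Lambda\big(a_j(T)+\Delta\big).$$

The claim follows since $4\ln2<3$. ∎

### B.4 Combining the Predictors

Put $\gamma=1/(3\Theta)$ and

$$P^{(j)}=(1-\gamma)\,C+\tfrac\gamma2\,(R+B).$$

When we add (10) to the bounds of Lemma 2, the terms $\pm\lambda N$ cancel. Using $H(T)\le\mathrm{KT}(T)$,

$$\tfrac12\big(L(R)+L(B)\big)\le\mathrm{KT}(T)+3\Theta|T|-\frac q{2D}.$$

The choice of $M$ ensures $(\lambda+\Lambda+2)\Delta\le\gamma q/(2D)$. Lemma 3 and convexity now give

$$L(P^{(j)})\le\mathrm{KT}(T)+4|T|+\Lambda a_j(T).$$

Every non-root node is an anchor for exactly one shift, so $\sum_ja_j(T)\le2|T|$. The average $P^\star=\frac1m\sum_jP^{(j)}$ therefore satisfies

$$L(P^\star)\le\mathrm{KT}(T)+|T|\,(4+2\Lambda/m).\tag{13}$$

## C Transformer Implementation

### C.1 Proof of Lemma 1

ReLU networks simulate Boolean circuits exactly with linear overhead. They also compute a threshold exactly when its argument is bounded away from the threshold, using a difference of two ReLUs. Each head below writes into its own block of zero coordinates.

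**The first layer.** Use one head with slope $\alpha=\ln3$ and one-hot values. Give the start token the value of symbol $0$ and an extra logit $\ln\frac32$. Its unnormalized weight at position $i$ is then $\frac32\,3^{-i}=\sum_{d\ge i}3^{-d}$. Thus the normalizer is always $\frac32$, and $\frac32$ times output coordinate $a$ equals

$$y=\sum_{d\ge0}3^{-d}\,\mathbf 1[x_{i-d}=a].$$

If the leading digit is $1$, then $y\ge1$, and otherwise $y\le\frac12$. The MLP extracts this digit, subtracts it, and multiplies by $3$. After $D+1$ repetitions, position $i$ knows $c_i$, $x_i$ and $c_{i+1}$. With external contexts, the same procedure applied to the bits of the tokens recovers the previous token.

**One layer per stage.** Position $i\ge1$ simulates rounds $i$ and $i+1$, and position $0$ simulates round $1$. Position $i\ge1$ publishes the keys and values of round $i$ and issues the queries of both rounds. For round $i$, it subtracts its own contribution afterwards. Integers can be split into positive and negative parts and summed one binary digit at a time, so it suffices to sum bits.

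Encode keys and queries by signs, with an added constant coordinate. We can then make the logit equal to $-\ln(4n)$ times their Hamming distance. Give the start token the zero key, so its logit is $0$, and set $\alpha=0$. Its value is $1$ in a dedicated coordinate and $0$ elsewhere.

The head returns a number $u\in[\frac1{n+1},1]$ in the dedicated coordinate. In a coordinate whose desired sum is $Q$, it returns $v=(Q+e)u$ with $0\le e\le\frac14$. Binary long division of $v+u/2$ by $u$ recovers $Q$ in $O(\log n)$ steps. Every comparison has margin at least $u/4$, and the product of $u$ with a bit $b$ is $\mathrm{ReLU}(u+b-1)$. The MLP thus obtains the exact sums and runs the next circuits.

These margins also tolerate attention errors of a small constant times $\min\{3^{-D},n^{-2}\}$. ∎

### C.2 The Stages

Each row of the table below is repeated for every depth and, where relevant, every shift. A round can perform its own tests because its values may depend on its outcome.

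| Stage | Key | Value | What the round learns |
|---|---|---|---|
| 1 | visited node | one-hot outcome | counts at path nodes and their children, hence $K_{r,t}$ on the path and its split tests |
| 2 | visited node $s$ | whether a split test succeeds at some $r\succeq s$ | its box |
| 3 | box and visited node | one-hot outcome | $A_t$ and all $A_t^d$ |
| 4 | box and visited node | $\ln(A_t^d(x_t)/A_t(x_t))$ | $B_t$ |
| 4 | visited node $r$ | $\ln(K_{r,t}(x_t)/A_t(x_t))$ | wealths in all slabs meeting its path, hence $Y_u$ and its wake tests |
| 5 | visited anchor | whether its wake test succeeds | which path anchors are awake, hence $R_t$ |
| 6 | visited node $s$ | number of anchors $u\succeq s$ passing for the first time, and the sketch below | which path nodes are crowded, and $C_t$ |

Only the computation of $C_t$ needs further explanation. Let $s$ be the shallowest uncrowded node on the path. Above $s$, recursion (11) is a pure product, so off-path factors cancel in (8) and

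$$C_t(a)=A_t(a)\,F_s^a/F_s.$$

A node $r\succeq s$ can have $\widehat W_r\ne1$ only if it lies in the slab containing $s$ or in one of at most $M$ awake slabs below $s$. There are at most $M'=(M+1)S^m$ such nodes. Any subtree of $s$ containing none of them has $F=1$. Given these nodes and their wealths, we can evaluate $F_s$ and $F_s^a$ on the union of their paths and the current path.

**The sketch.** Round each logarithmic value in the table to the nearest multiple of $\eta=1/(100n^2)$. Let $\eta g_r$, with $g_r\in\mathbb Z$, be the resulting value of $\ln\widehat W_r$. Number the nodes by distinct positive integers $\iota(r)<S^{D+1}$ in breadth-first order. The sketch at $s$ consists of

$$p_e=\sum_{r\succeq s}g_r\,\iota(r)^e,\qquad 0\le e<2M'.$$

After stage 5, each round knows its own increment to every $p_e$. Stage 6 therefore returns these sums exactly.

We decode by Prony's method. Suppose $k\le M'$ of the $g_r$ are nonzero. The matrix $(p_{a+b})_{0\le a,b<M'}$ factors as $U^\top\mathrm{diag}(g)U$, where $U$ is a $k\times M'$ Vandermonde matrix. Hence it has rank $k$, and its leading $k\times k$ block is invertible. The coefficients of $\prod_{g_r\ne0}(X-\iota(r))$ are then the unique solution of

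$$\sum_{b=0}^k\beta_b\,p_{a+b}=0\quad(0\le a<k),\qquad\beta_k=1.$$

Finding the integer roots of this polynomial and solving a Vandermonde system recovers all nonzero $g_r$. These exact computations take time polynomial in $M'$, $D$ and $\log n$.

### C.3 Rounding and Proofs of Theorems 2 and 3

Every monomial in $Y_u$, in $F_s$, or in a two-expert mixture uses each round at most once. Rounding therefore changes the logarithm of any of these polynomials by at most $n\eta=1/(100n)$. Our forecasts are fixed convex combinations of terms equal to $A_t(a)$ times a ratio of two such polynomials.

Evaluating the recursions in the logarithmic domain, with logarithmically many bits in $n$ and the circuit size, gives every final log-probability to within $1/(2n)$. The same accuracy meets the requirements of both tests. Apps. A and B allow any test results meeting those requirements, so they apply to the computed results. After the output softmax, the total loss exceeds that of the ideal predictor by at most $1$.

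Thus $B$ is implemented, with extra loss at most $1$, in four stages and size $\mathrm{poly}(S,D,\log n)$. Likewise, $P^\star$ is implemented in six stages and size $S^{O(m)}\mathrm{poly}(D,\log n)$. Lemmas 1 and 2 prove Theorem 2, since $\Theta=O(S^2D^2\log n)$. Lemma 1 and (13) prove Theorem 3. ∎

## D Proof of Theorem 4

Choose $b=2^k\in[n^{1/3},2n^{1/3})$, so that $k+1\le D$ for large $n$. Let $\mathcal R$ be the predictor's largest regret over sequences of length at most $n$ and trees with at most $2k+1$ leaves. We may assume that $\mathcal R$ is finite. Set

$$\nu=\frac n8,\qquad J=\big\lfloor\sqrt{\nu/b}\big\rfloor,\qquad \ell=\frac{\nu}{4J},\qquad\delta=\frac{\ell}{16\nu},\qquad\theta_\pm=\frac12\pm\delta.$$

We generate rounds by independent Poisson processes on the time interval $[0,2\nu]$, with total rate at most $2$. Extend the predictor by forecasting $\frac12$ after round $n$. It remains count-based, because the root counts determine the round number. The number of rounds is Poisson with mean at most $n/2$, so for large $n$ the expected regret against any of the trees above is at most $\mathcal R+1$.

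**Step 1: independent data.** In world $\pm$, each node $z$ of depth $k$ receives rounds at rate $1/b$, all with context $z0\cdots0$. Outcomes are independent $\mathrm{Bernoulli}(\theta_\pm)$. Let $f_z(u)$ be the probability that the predictor would assign to outcome $1$ in this context at time $u$. Put $e_{z,\pm}(u)=\mathbb E_\pm(f_z(u)-\theta_\pm)^2$.

By Pinsker's inequality, the expected regret against the one-leaf tree is at least $\frac2b\sum_z\int_0^{2\nu}e_{z,\pm}$. Adding the two worlds shows that some $z$ satisfies

$$\int_0^{2\nu}\big(e_{z,+}(u)+e_{z,-}(u)\big)\,du\le\mathcal R+1.\tag{14}$$

Fix this $z$.

**Step 2: the oscillating world.** Divide $[\nu,2\nu]$ into $J$ cycles of four phases, each of length $\ell$. Call the first phase of a cycle a $+$ *plateau* and the third a $-$ *plateau*. Define $\phi(u)=u\theta_+$ on $[0,\nu]$, on the $+$ plateaus and at $u=2\nu$. Define $\phi(u)=u\theta_-$ on the $-$ plateaus, and interpolate linearly elsewhere. Then $|\phi'-\frac12|\le\delta+4\delta\nu/\ell\le\frac12$, so $\phi'\in[0,1]$.

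For $1\le g\le k$, let $s_g$ be the sibling at depth $g$ of the path to $z$. Send outcomes $1$ through child $1$ of $s_g$ at rate $2^{-g}\phi'(u)$. Send outcomes $0$ through child $0$ of $s_g$ at rate $2^{-g}(1-\phi'(u))$.

The context $z0\cdots0$ behaves as in world $+$ until time $\nu$. Afterwards it receives zeros at rate $2/b$ on $+$ plateaus, ones at rate $2/b$ on $-$ plateaus, and nothing at other times.

Let $T$ have as leaves $z$ and the children of all the $s_g$. It has $2k+1$ leaves and predicts perfectly outside $z$. The regret against $T$ is therefore at least the sum, over rounds at $z$, of the predictor's loss minus $\ln2$.

**Step 3: comparing the counts.** In all three worlds, $f_z(u)$ is the same function of the outcome counts at $z,s_1,\dots,s_k$. These counts are independent Poisson variables.

At a time $u$ on a $\pm$ plateau, the counts at the $s_g$ have exactly the same law as in world $\pm$. For either outcome at $z$, let $\mu$ be the mean count in the oscillating world and $\mu'$ the mean in world $\pm$. Then

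$$\Big|\mu-\frac u{2b}\Big|\le\frac{\delta\nu+2\ell}b,\qquad\Big|\mu'-\frac u{2b}\Big|\le\frac{2\delta\nu}b,\qquad\mu'\ge\frac{\nu}{4b}.$$

Since $J\ge\frac12\sqrt{\nu/b}$, it follows that $(\mu-\mu')^2/\mu'\le36\ell^2/(b\nu)\le9$.

The likelihood ratio of $\mathrm{Poisson}(\mu)$ to $\mathrm{Poisson}(\mu')$ has second moment $\exp((\mu-\mu')^2/\mu')$ under the latter. Applying Cauchy–Schwarz with the two counts at $z$ gives, in the oscillating world,

$$\mathbb E\,|f_z(u)-\theta_\pm|\le e^9\sqrt{e_{z,\pm}(u)}.\tag{15}$$

**Step 4: the regret.** Before time $\nu$, each round at $z$ has expected loss at least the entropy of $\mathrm{Bernoulli}(\theta_+)$, which is at least $\ln2-4\delta^2$. The total deficit is at most $4\delta^2\nu/b\le1$.

On a $\pm$ plateau, convexity of $-\ln$ shows that a round at $z$ has loss at least $\ln2+2\delta-2|f_z(u)-\theta_\pm|$. The plateaus have total length $\nu/2$. Using (14), (15) and Cauchy–Schwarz,

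$$\mathcal R+2\ge\frac2b\Big(\delta\nu-2e^9\sqrt{\nu(\mathcal R+1)}\Big)\ge\frac{2\sqrt\nu}{b}\Big(\frac{\sqrt b}{64}-2e^9\sqrt{\mathcal R+1}\Big).$$

If $2e^9\sqrt{\mathcal R+1}\ge\sqrt b/128$, then $\mathcal R=\Omega(b)$. Otherwise, $\mathcal R+2\ge\sqrt{\nu/b}/64$. In both cases $\mathcal R=\Omega(n^{1/3})$. ∎
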